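# ROBUST LINEAR DISCRIMINANT ANALYSIS WITH ARBITRARY OUTLIERS: EXACT MINIMAX EFFICIENCY IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the covariance estimation step of linear discriminant analysis (LDA) when a fraction $\varepsilon<1/2$ of $n$ training samples in dimension $N$ are outliers. The outliers are arbitrary and may depend on the model, but have limited dependence on the clean samples. We determine the best possible performance exactly. When $N/n\to c$, the largest efficiency that can be guaranteed over all covariance matrices is $1-\gamma+\gamma^2/3$ for $\gamma\le1$ and $1/(3\gamma)$ for $\gamma\ge1$, where $\gamma=c/(1-\varepsilon)$. An oracle that is told which samples are outliers does no better, and the value is attained in polynomial time. More generally, the clean-data minimax error for the precision matrix in relative Frobenius norm is attained, with its exact constant, throughout the range $N\lesssim n\ll N^2$. The estimator deletes samples until two tests on the hat matrix are passed. Each outlier that survives then contributes, asymptotically, as much as a clean sample. Tyler's estimator does not have this optimality property.

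*Index Terms*— Robust estimation, precision matrices, linear discriminant analysis, minimax risk, random matrix theory

## 1. INTRODUCTION

Linear discriminant analysis requires an estimate of the inverse covariance matrix. When the number of variables $N$ is comparable to the number of samples $n$, the error of this estimate does not vanish, and it removes a fixed share of the separation between the classes. Regularization reduces that share [1], and random matrix theory computes it for clean data [2, 3].

Real training sets also contain outliers. Auguin, Morales-Jimenez and McKay [4] proposed to guard against them with a regularized form of Tyler's estimator [5, 6]. They proved that the resulting rule, Tyler-LDA, matches regularized LDA on clean Gaussian data, and they left the contaminated case open. Deterministic equivalents of Maronna's M-estimators with outliers are given in [7]. These works analyze particular estimators. They do not tell how much performance the outliers must cost, or how to avoid paying more.

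The minimax and algorithmic literature treats that question up to constants. Optimal rates in spectral norm are attained by matrix depth [8], and near-optimal Frobenius rates under constraints are obtained in [9]. When $n\asymp N$, however, the zero matrix already has the optimal order of relative error, so everything depends on the constant. Computation is a second obstacle. The polynomial-time guarantees in relative Frobenius norm of [10, 11] need at least of order $N^2$ samples. The spectral guarantees of [12, 13] reach nearly linear sample sizes only for a vanishing fraction of outliers. For a fixed fraction, there is strong evidence that efficient spectral guarantees require about $N^2$ samples [13, 14].

In this work, we show that for the loss which governs LDA in a typical direction, outliers cost only the samples they displace. A polynomial-time estimator attains the minimax error of the clean subsample, for every outlier fraction below one half and every limit of $N/n$. No assumption is made on the covariance matrix or on the size of the outliers. For Fisher's rule, our procedure restores the Reed–Mallett–Brennan efficiency $1-N/h$ [15], where $h$ is the number of retained samples, although these may include a constant fraction of outliers.

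The proof uses the clean samples as a hidden validation set. Their block in the entrywise square of the hat matrix measures the estimation error. The row sums of that matrix are known, so if it is flat, the unknown block has a known value. If it is not flat, it produces a score which is nearly constant on the clean samples and therefore points to outliers.

Several ingredients are borrowed. Leverage diagnostics are classical [16], and filtering by fourth moments of whitened data comes from [10, 11]. Entrywise squares of projections are analyzed, for another purpose, in [17]. The advantage of facing outliers chosen independently of the clean data is exploited for mean testing in [18]. Our final shrinkage step is a triangular estimator of the kind introduced by James and Stein [19, 20].

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\odot$ the entrywise product. We write $\|\mathbf R\|_{\infty\to1}=\max_{\|\mathbf v\|_\infty\le1}\|\mathbf R\mathbf v\|_1$. The all-ones vector is $\mathbf 1$, and $\Phi$ is the standard normal distribution function. "With high probability" means with probability tending to one.

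## 2. DISCRIMINANT ANALYSIS WITH OUTLIERS

### 2.1. Model

The training samples are $\mathbf x_i=\boldsymbol\mu_{y_i}+\mathbf e_i\in\mathbb R^N$, $i\le n$, with fixed labels $y_i\in\{0,1\}$. The class means and the covariance $\boldsymbol\Sigma\succ\mathbf 0$ are unknown. We write $\boldsymbol\Sigma=\mathbf L\mathbf L^{\rm T}$ with $\mathbf L$ lower triangular.

The offsets $\mathbf e_i$ are first drawn independently from $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and then contaminated. A *pattern* consists of a set $B$ of at most $m$ indices and of arbitrary vectors that replace the offsets $\mathbf e_i$, $i\in B$. An adversary who knows the parameters prepares a list of at most $e^s$ patterns. It then inspects the clean data and applies one pattern from its list. We put $g=n-m$.

A list of length one describes arbitrary fixed outliers. By conditioning, it also covers outliers independent of the clean samples, as in Huber's model. Longer lists let the adversary decide which samples to replace, and choose their replacements from a dictionary, after seeing the data.

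### 2.2. Classification error and efficiency

Let $\hat{\mathbf H}$ be a symmetric estimate of $\boldsymbol\Sigma^{-1}$, and let $\hat{\boldsymbol\mu}_0,\hat{\boldsymbol\mu}_1$ estimate the means. For equally likely test classes, the LDA rule has class-conditional errors

$$\mathrm{err}_y=\Phi\left((-1)^{y+1}\frac{\big(\boldsymbol\mu_y-\frac{\hat{\boldsymbol\mu}_0+\hat{\boldsymbol\mu}_1}2\big)^{\rm T}\hat{\mathbf H}(\hat{\boldsymbol\mu}_0-\hat{\boldsymbol\mu}_1)}{\|\mathbf L^{\rm T}\hat{\mathbf H}(\hat{\boldsymbol\mu}_0-\hat{\boldsymbol\mu}_1)\|}\right).\tag{1}$$

With $\mathbf M=\mathbf L^{\rm T}\hat{\mathbf H}\mathbf L$, define the *efficiency* and the *loss*

$$\eta(\hat{\mathbf H})=\frac{(\operatorname{tr}\mathbf M)^2}{N\|\mathbf M\|_F^2},\qquad \mathcal L(\hat{\mathbf H})=\frac1N\|\mathbf M-\mathbf I\|_F^2,\tag{2}$$

with $\eta(\mathbf 0)=0$. Note that $1-\eta(\hat{\mathbf H})=\min_\alpha\mathcal L(\alpha\hat{\mathbf H})\le\mathcal L(\hat{\mathbf H})$.

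Write $\boldsymbol\mu_0-\boldsymbol\mu_1=\Delta\mathbf L\boldsymbol\theta$ with $\|\boldsymbol\theta\|=1$. If the means are known, (1) equals $\Phi(-\frac\Delta2\boldsymbol\theta^{\rm T}\mathbf M\boldsymbol\theta/\|\mathbf M\boldsymbol\theta\|)$. When $\mathbf M\succeq\mathbf 0$ and $\|\mathbf M\|=o(\|\mathbf M\|_F)$, this is $\Phi(-\Delta\sqrt\eta/2)+o(1)$ for all but a vanishing fraction of directions $\boldsymbol\theta$. The Bayes error is $\Phi(-\Delta/2)$. Thus $\eta$ is the share of the squared class separation that survives covariance estimation.

## 3. ROBUST LDA IN CONTAMINATED DATA

### 3.1. Robust estimation of the precision matrix

Fix $\zeta\in(0,1/2]$ and set

$$K=\min\{N,\lfloor(1-\zeta)g\rfloor\},\qquad t=\Big(\frac{K^2}s\Big)^{1/6},\qquad r=\sqrt{\frac sn},\qquad \xi=\frac{K^2}{tn}.$$

Let $T$ be a set of $h$ samples, each centered by the mean of its class within $T$. For $k\le K$, let $\mathbf X_k$ be the $h\times k$ matrix of their first $k$ coordinates. Let $\mathbf P_k$ be the orthogonal projection on the column space of $\mathbf X_k$ (the hat matrix), and $\mathbf p_k$ its diagonal. Let $\mathbf Q_k$ be $(\mathbf X_k^{\rm T}\mathbf X_k)^{-1}$, padded with zeros to size $N\times N$. For $k\le l\le K$, put

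$$\mathbf W_{kl}=\mathbf P_k\odot\mathbf P_l-\frac1k\mathbf p_k\mathbf p_k^{\rm T},\qquad \mathbf R_{kl}=\mathbf W_{kl}-\frac{kl}{h^2}\Big(\mathbf I-\frac1h\mathbf 1\mathbf 1^{\rm T}\Big).$$

Since $\mathbf P_k\mathbf P_l=\mathbf P_k$ and $\mathbf 1^{\rm T}\mathbf p_k=k$, we have $\mathbf R_{kl}\mathbf 1=\mathbf 0$.

**Algorithm 1.** Start from $T=\{1,\dots,n\}$.

1. If $\|\mathbf p_k-\frac kh\mathbf 1\|_1>tr\sqrt k$ for some $k\le K$, set $\mathbf z=\mathbf p_k-\frac kh\mathbf 1$ and go to Step 3.
2. For each $k\le l\le K$, find $\mathbf v\in\{\pm1\}^T$ with $\|\mathbf R_{kl}\mathbf v\|_1\ge0.03\|\mathbf R_{kl}\|_{\infty\to1}$ (Lemma 4, in the Appendix). If $\|\mathbf R_{kl}\mathbf v\|_1>\xi$ for some pair, set $\mathbf z=\mathbf R_{kl}\mathbf v$ and go to Step 3. Otherwise, stop.
3. Delete from $T$ one index $i$, drawn with probability proportional to $|z_i-\operatorname{median}(\mathbf z)|$. Return to Step 1.

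The algorithm also stops, with an arbitrary output, if $\mathbf X_K$ loses rank. It runs for at most $n$ rounds, each of polynomial cost. From the final set $T$, we compute

$$\hat{\mathbf H}^\star=\sum_{k=1}^K(w_k-w_{k+1})(h-k)\mathbf Q_k,\qquad w_k=\frac{(h-k)(h-k+1)}{h^2}\ \ (k\le K),\qquad w_{K+1}=0.\tag{3}$$

The bound $m$ enters only through $K$. If $\lim N/n<1/2$, one can take $K=N$ without knowing $m$.

### 3.2. Asymptotic performance

We work in the following regime.

**Assumption 1.** $N,n\to\infty$, with $N/n\to c\in[0,\infty)$ and $m/n\to\varepsilon\in[0,1/2)$.

**Assumption 2.** $n\le s=o(N^2)$.

For outliers independent of the clean data, one takes $s=n$. Assumption 2 then reads $n=o(N^2)$, and it is automatic when $c>0$. Our first result, proved in Section 5, says that the retained set performs like $h$ clean samples.

**Theorem 1.** *[Deterministic equivalent] Let Assumptions 1-2 hold. With high probability, uniformly in the parameters and the adversary, Algorithm 1 deletes at most $n/\sqrt t=o(n)$ clean samples, deletes nothing if there are no outliers, and*

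$$\mathcal L(\hat{\mathbf H}^\star)=1-\frac1N\int_0^K\Big(1-\frac xh\Big)^2dx+O\Big(\frac N{tn}\Big),\qquad \eta(\hat{\mathbf H}^\star)=1-\mathcal L(\hat{\mathbf H}^\star)+O(1/t).\tag{4}$$

*If $K=N$, the inverse pooled sample covariance of the retained set has efficiency $1-N/h+O(1/t)$.*

To state the main result, proved in Section 6, define

$$\psi(\gamma)=\int_0^1(1-\gamma u)_+^2\,du=\begin{cases}1-\gamma+\gamma^2/3,&\gamma\le1,\\ 1/(3\gamma),&\gamma\ge1.\end{cases}$$

**Theorem 2.** *[Minimax efficiency] Let Assumptions 1-2 hold.*

*(i) If $\zeta\to0$ slowly enough, then with high probability, uniformly in the parameters and the adversary,*

$$1-\eta(\hat{\mathbf H}^\star)\le\mathcal L(\hat{\mathbf H}^\star)\le(1+o(1))\big(1-\psi(N/g)\big).$$

*(ii) Consider any sequence of estimators $\hat{\mathbf H}$, possibly randomized, and possibly given the class means and the set $B$. There are covariance matrices and fixed patterns for which, with high probability,*

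$$\mathcal L(\hat{\mathbf H})\ge1-\eta(\hat{\mathbf H})\ge(1-o(1))\big(1-\psi(N/g)\big).$$

For $c>0$, the minimax efficiency is therefore $\psi(c/(1-\varepsilon))$. For $N\ll n\ll N^2$, the minimax value of $\|\mathbf M-\mathbf I\|_F^2$ is $(1+o(1))N^2/((1-\varepsilon)n)$. In both cases, neither unlimited computation nor knowledge of the outliers helps. The exponent in $n\ll N^2$ cannot be raised. For fixed $\varepsilon>0$, the two-point argument of [8] keeps $\|\mathbf M-\mathbf I\|_F$ away from zero with constant probability, whereas the oracle error vanishes when $n\gg N^2$.

We now return to (1), with means estimated from the contaminated data. As in [3], we use a random-effects model for the mean difference.

**Assumption 3.** The direction $\boldsymbol\theta$ is uniform on the sphere and independent of the contaminated offsets. Each class has at least $\pi n$ clean samples, for a fixed $\pi>0$.

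**Corollary 1.** *Let Assumptions 1-3 hold, and fix $\zeta$ and $\Delta\ge1$. The rule built from $\hat{\mathbf H}^\star$ and the class means of the retained set satisfies, with high probability,*

$$\mathrm{err}_y=\Phi\Big(-\frac\Delta2\sqrt{\eta(\hat{\mathbf H}^\star)}+\varrho_y\Big),\qquad|\varrho_y|\le\frac C\Delta,$$

*where $C$ depends only on $c,\varepsilon,\zeta,\pi$. Conversely, let $\hat{\mathbf H}$ be invariant under separate translations of the two classes. Even with the true means, there are covariance matrices and patterns for which its error is at least $\Phi(-\frac\Delta2\sqrt{\psi(N/g)})-o(1)$, with probability at least $1/60-o(1)$.*

For well separated classes, $\psi(c/(1-\varepsilon))\Delta^2/8$ is thus the best error exponent that such plug-in rules can guarantee.

*Scope.* Theorems 1-2 allow the outliers to depend on the class means, as mislabeled samples do. Corollary 1 does not: it is a guarantee for typical directions, and does not cover a direction at which the outliers are aimed. The optimality is also in the worst case over $\boldsymbol\Sigma$. If $\boldsymbol\Sigma$ is close to a known target, shrinkage toward that target can do better.

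## 4. COMPARISON WITH TYLER-LDA

Let $\tilde{\mathbf x}_i$ be the samples centered by their class sample means. Tyler-LDA [4] uses $\hat{\mathbf H}=\hat{\mathbf C}^{-1}$, where

$$\hat{\mathbf C}=\frac{(1-\beta)N}{n-2}\sum_{i=1}^n\frac{\tilde{\mathbf x}_i\tilde{\mathbf x}_i^{\rm T}}{\tilde{\mathbf x}_i^{\rm T}\hat{\mathbf C}^{-1}\tilde{\mathbf x}_i}+\beta\mathbf I.\tag{5}$$

This bounds the influence of each sample. Outliers that share a subspace can nevertheless make the rule ignore that subspace.

**Proposition 1.** *Let Assumption 1 hold with $\varepsilon>0$ and $0<c<1-\varepsilon$, and fix $\beta\in[0,1)$. For every $\boldsymbol\Sigma$ there is a fixed pattern such that, with high probability, every positive definite solution of (5) satisfies*

$$\eta(\hat{\mathbf C}^{-1})\le1-(1-\beta)\varepsilon+o(1).$$

This loss persists however small $c$ is, while the minimax loss is below $c/(1-\varepsilon)$. For example, take $c=0.05$, $\varepsilon=0.3$ and $\beta=0.1$. Tyler-LDA can be held to an efficiency of $0.73$, whereas $\hat{\mathbf H}^\star$ guarantees $0.93$. Corollary 1 and Proposition 1 are proved in Section 7.

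## 5. PROOF OF THEOREM 1

Since $\mathbf L$ is lower triangular, replacing $\mathbf x_i$ by $\mathbf L^{-1}\mathbf x_i$ leaves $\mathbf P_k$ unchanged and turns $\mathbf Q_k$ into $\mathbf L^{\rm T}\mathbf Q_k\mathbf L$. We may therefore assume $\boldsymbol\Sigma=\mathbf I$. Constants depend only on $c,\varepsilon,\zeta$. We have $K\asymp N$, $K\le n$, $t\to\infty$, $r\ge1$, and

$$K^2/n=t\xi,\qquad r^2=\xi/t^5,\qquad trK^{3/2}/n\le\xi/t.\tag{6}$$

Given a pattern and a set $T$, let $A=T\setminus B$ and $a=|A|$. Call the pair *admissible* if $a\ge g-\zeta_0n$, where $\zeta_0=\min\{\zeta,1-2\varepsilon\}/4$. For large $n$, admissibility implies

$$a-K\ge\zeta n/4,\qquad a-(h-a)\ge(1-2\varepsilon)n/2.\tag{7}$$

We first compute expectations for a fixed admissible pair. We then show that they describe all admissible pairs simultaneously, including those chosen by the adversary and the algorithm.

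### 5.1. Moments for a fixed pair

A superscript $\circ$ marks a matrix computed from the uncentered offsets $(\mathbf e_i)_{i\in T}$ in place of the centered samples. Its only randomness is the $a\times K$ standard Gaussian matrix $\mathbf Z$ formed by the first $K$ coordinates of $(\mathbf e_i)_{i\in A}$. Define

$$\tau_k=\mathbb E\operatorname{tr}\mathbf Q_k^\circ,\qquad \ell_k=\frac{\tau_k}{1+\tau_k},\qquad \tau_{kl}=\mathbb E\operatorname{tr}\mathbf Q_k^\circ\mathbf Q_l^\circ,\qquad \overline{\mathbf W}_{kl}=\mathbb E\mathbf W_{kl}^\circ.$$

**Lemma 1.** *For $k\le l\le K$ and distinct $i,j\in A$, we have $\tau_k=O(k/n)$ and*

$$\mathbb E\big((\mathbf P_k^\circ)_{ii}-\ell_k\big)^2=O(k/n^2),\qquad(\overline{\mathbf W}_{kl})_{ii}=\ell_k\ell_l+O(K/n^2),\tag{8}$$

$$(\overline{\mathbf W}_{kl})_{ij}=(1-\ell_k)^2(1-\ell_l)^2\tau_{kl}-\frac{\ell_k^2}k+O\Big(\frac{K^{3/2}}{n^3}+\frac1{n^2}\Big)=O\Big(\frac K{n^2}\Big).\tag{9}$$

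*Proof.* Let $\mathbf Q'_k$ be the version of $\mathbf Q_k^\circ$ computed without sample $i$, or without both $i$ and $j$. The outliers add a positive semidefinite term to the scatter matrix. Hence, by (7) and Lemma 3, $\|\mathbf Q_k^\circ\|\le\|\mathbf Q_k'\|=O(1/n)$ in every $L^p$. This gives $\tau_k=O(k/n)$ and $\tau_{kl}=O(K/n^2)$.

By the Woodbury formula,

$$\mathbf 0\preceq\mathbf Q'_k-\mathbf Q_k^\circ\preceq\mathbf Q'_k(\mathbf e_i\mathbf e_i^{\rm T}+\mathbf e_j\mathbf e_j^{\rm T})\mathbf Q'_k,$$

so this difference has trace $O(k/n^2)$ in every $L^p$. The gradient of $\operatorname{tr}\mathbf Q_k^\circ$ in $\mathbf Z$ has squared norm at most $4\operatorname{tr}(\mathbf Q_k^\circ)^3$. The Gaussian Poincaré inequality [21] therefore gives $\operatorname{Var}\operatorname{tr}\mathbf Q_k^\circ=O(k/n^3)$. Put $q^k_{ij}=\mathbf e_i^{\rm T}\mathbf Q'_k\mathbf e_j$. Conditioning on $\mathbf Q_k'$, we obtain

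$$\mathbb Eq^k_{ii}=\tau_k+O(k/n^2),\qquad\mathbb E(q^k_{ii}-\tau_k)^2=O(k/n^2).$$

With one sample removed, $(\mathbf P_k^\circ)_{ii}=q^k_{ii}/(1+q^k_{ii})$. The function $q/(1+q)$ has bounded first and second derivatives on $[0,\infty)$. This yields $\mathbb E(\mathbf P_k^\circ)_{ii}=\ell_k+O(k/n^2)$ and the first part of (8). By Cauchy–Schwarz, the second part follows, as does

$$k^{-1}\mathbb E(\mathbf P_k^\circ)_{ii}(\mathbf P_k^\circ)_{jj}=\ell_k^2/k+O(n^{-2}).$$

With two samples removed, $(\mathbf P_k^\circ)_{ij}=q^k_{ij}/D_k$, where

$$D_k=(1+q^k_{ii})(1+q^k_{jj})-(q^k_{ij})^2\ge1.$$

Here $q^k_{ij}=O(\sqrt K/n)$ in $L^4$, and consequently $1/D_k=(1-\ell_k)^2+O(\sqrt K/n)$ in $L^2$. Moreover,

$$\mathbb Eq^k_{ij}q^l_{ij}=\mathbb E\operatorname{tr}\mathbf Q'_k\mathbf Q'_l=\tau_{kl}+O(K/n^3).$$

Another application of Cauchy–Schwarz gives (9). ∎

### 5.2. Uniform concentration

In the rest of this section, $\hat{\mathbf H}$ is the sum in (3), computed on $T$, either with the weights given there or with $w_1=\dots=w_K=1$. The second choice gives $(h-K)\mathbf Q_K$.

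**Lemma 2.** *With high probability, the following hold for all admissible pairs, all $k\le l\le K$, all $\mathbf v\in\{0,\pm1,\pm2\}^T$ and $\alpha\in\{0,1\}$. The pooled scatter matrix of $A$, restricted to the first $K$ coordinates, has smallest eigenvalue at least $n/C$, and*

$$\sum_{i\in A}|(\mathbf P_k)_{ii}-\ell_k|\le Cr\sqrt k,\tag{10}$$

$$\big|(\mathbf v^{\rm T}\mathbf W_{kl}\mathbf v)^{1/2}-(\mathbf v^{\rm T}\overline{\mathbf W}_{kl}\mathbf v)^{1/2}\big|\le Cr,\tag{11}$$

$$\big|\,\|\hat{\mathbf H}-\alpha\mathbf I\|_F-(\mathbb E\|\hat{\mathbf H}^\circ-\alpha\mathbf I\|_F^2)^{1/2}\big|\le Cr.\tag{12}$$

*Proof.* The pooled scatter of $A$ is Wishart with at least $a-2$ degrees of freedom. By Lemma 3, for a small constant $c_0$, its smallest eigenvalue exceeds $c_0^2n$ outside an event of probability $3^{-n}$. A union bound over the sets $A$ proves the first claim. On this event, $\mathbf Z$ belongs to $\mathcal Z=\{\sigma_{\min}(\mathbf Z)\ge c_0\sqrt n\}$.

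*Lipschitz bounds.* Take two values of $\mathbf Z$ in $\mathcal Z$, with the same outliers. Let $\mathbf X,\mathbf X'$ be the corresponding $h\times k$ offset matrices. Denote their projections by $\mathbf P,\mathbf P'$ and their inverse Gram matrices by $\mathbf Q,\mathbf Q'$, and put $\mathbf D=\mathbf X'-\mathbf X$. Then

$$(\mathbf I-\mathbf P')\mathbf P=-(\mathbf I-\mathbf P')\mathbf D\mathbf Q\mathbf X^{\rm T},\qquad \mathbf Q-\mathbf Q'=\mathbf Q\mathbf X^{\rm T}\mathbf D\mathbf Q'+\mathbf Q\mathbf D^{\rm T}\mathbf X'\mathbf Q'.$$

Also, $\|\mathbf P-\mathbf P'\|_F^2=2\|(\mathbf I-\mathbf P')\mathbf P\|_F^2$ and $\|\mathbf Q\mathbf X^{\rm T}\|^2=\|\mathbf Q\|\le C/n$. Thus $\mathbf P_k^\circ$, $n\mathbf Q_k^\circ$ and $\hat{\mathbf H}^\circ$ are $C/\sqrt n$-Lipschitz on $\mathcal Z$ in Frobenius norm, whatever the size of the outliers.

With $\mathbf V=\operatorname{diag}(\mathbf v)$, the relation $\mathbf P_l\mathbf P_k=\mathbf P_k$ gives

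$$\mathbf v^{\rm T}\mathbf W_{kl}\mathbf v=\big\|\mathbf P_k\mathbf V\mathbf P_l-k^{-1}\operatorname{tr}(\mathbf P_k\mathbf V)\mathbf P_k\big\|_F^2.\tag{13}$$

A difference of two rank-$k$ projections has nuclear norm at most $\sqrt{2k}$ times its Frobenius norm. Hence the square root of (13) is a $C$-Lipschitz function of $(\mathbf P_k,\mathbf P_l)$. It follows that each of the functions

$$k^{-1/2}\sum_{i\in A}|(\mathbf P_k^\circ)_{ii}-\ell_k|,\qquad(\mathbf v^{\rm T}\mathbf W^\circ_{kl}\mathbf v)^{1/2},\qquad\|\hat{\mathbf H}^\circ-\alpha\mathbf I\|_F$$

is $C/\sqrt n$-Lipschitz on $\mathcal Z$.

*Union bound.* Let $f$ be one of these functions, and let $\tilde f\ge0$ extend $f|_{\mathcal Z}$ with the same Lipschitz constant. Both have polynomially bounded fourth moments, and they agree outside an event of probability $3^{-n}$. Since $\operatorname{Var}\tilde f\le C/n$, we get $\mathbb E\tilde f=(\mathbb Ef^2)^{1/2}+O(1)$. Gaussian concentration [21] gives

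$$\mathbb P(|\tilde f-\mathbb E\tilde f|>ur)\le2e^{-u^2s/C}.$$

There are $O(e^s10^nK^2)=e^{O(s)}$ functions in all. Taking $u$ to be a large constant, and using (8) for the first function, proves (10)–(12) for the uncentered matrices.

*Centering.* Let $\mathbf J$ be the projection on the span of the class indicators in $\mathbb R^T$. Then $\mathbf J+\mathbf P_k$ projects on the sum of the ranges of $\mathbf J$ and $\mathbf P_k^\circ$. So $\mathbf J+\mathbf P_k-\mathbf P_k^\circ$ is a projection of rank at most two, and $\mathbf P_k-\mathbf P_k^\circ$ has nuclear norm at most four.

The pooled scatter of $T$ dominates that of $A$. Hence $\mathbf Q_k-\mathbf Q_k^\circ$, which has rank at most two, has norm $O(1/n)$. Centering therefore changes each of the three functions by $O(1)$, and $r\ge1$. ∎

We now work on the event of Lemma 2. If an admissible $T$ passes Step 1, then (10) gives

$$\delta_k:=h\ell_k-k=O(tr\sqrt k),\qquad k\le K.\tag{14}$$

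Together with (6), (8) and (9), this implies, for distinct $i,j\in A$,

$$(\overline{\mathbf W}_{kl})_{ii}=\frac{kl}{h^2}+O\Big(\frac\xi{tn}\Big),\qquad(\overline{\mathbf W}_{kl})_{ij}=O\Big(\frac\xi{tn}\Big).\tag{15}$$

### 5.3. Almost no clean sample is deleted

Suppose that Step 3 is reached with $T$ admissible. We claim that the score is nearly constant on $A$:

$$\min_b\sum_{i\in A}|z_i-b|\le\frac Ct\|\mathbf z\|_1.\tag{16}$$

If $\mathbf z$ comes from Step 1, this follows from (10). Otherwise $\mathbf z=\mathbf R_{kl}\mathbf v$, and (15) holds. Put $\Gamma=\|\mathbf R_{kl}\|_{\infty\to1}$, so that $\xi\le\Gamma\le C\|\mathbf z\|_1$.

Let $\mathbf u$ equal $+1$ on the $\lfloor a/2\rfloor$ indices of $A$ with the largest scores, $-1$ on the $\lfloor a/2\rfloor$ with the smallest scores, and $0$ elsewhere. Its entries sum to zero, and the left side of (16) equals

$$\mathbf u^{\rm T}\mathbf z=\mathbf u^{\rm T}\mathbf W_{kl}\mathbf v-\frac{kl}{h^2}\mathbf u^{\rm T}\mathbf v.$$

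At $\mathbf v\pm\mathbf u$, the quadratic form of $\mathbf W_{kl}$ is at most $4\Gamma+4K^2/h\le Ct\Gamma$. Polarization, (11) and (6) give

$$|\mathbf u^{\rm T}(\mathbf W_{kl}-\overline{\mathbf W}_{kl})\mathbf v|\le Cr\big(r+\sqrt{t\Gamma}\big)\le C\Gamma/t^2.$$

By exchangeability, $\overline{\mathbf W}_{kl}$ is invariant under permutations of $A$. Since $\mathbf u$ is supported on $A$ and sums to zero, we have, for any distinct $i,j\in A$,

$$\mathbf u^{\rm T}\overline{\mathbf W}_{kl}\mathbf v=\big((\overline{\mathbf W}_{kl})_{ii}-(\overline{\mathbf W}_{kl})_{ij}\big)\mathbf u^{\rm T}\mathbf v=\frac{kl}{h^2}\mathbf u^{\rm T}\mathbf v+O(\xi/t).$$

This proves (16).

Let $b$ attain the minimum in (16), and let $b'$ be the median of $\mathbf z$ over $T$. From $\sum_T|z_i-b'|\le\sum_T|z_i-b|$ and the triangle inequality,

$$(a-(h-a))|b-b'|\le2\sum_A|z_i-b|.$$

By (7), it follows that $\sum_A|z_i-b'|\le C\|\mathbf z\|_1/t$. On the other hand, $\mathbf z$ sums to zero, so $\sum_T|z_i-b'|\ge\|\mathbf z\|_1/2$. Step 3 therefore deletes a clean sample with probability at most $C/t$. If $B$ is empty, this bound is impossible for large $n$, so Step 3 is never reached.

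In general, the expected number of clean samples deleted from admissible sets is at most $Cn/t$. By Markov's inequality, this number is at most $n/\sqrt t<\zeta_0n$ with high probability. In that case $T$ never ceases to be admissible, $\mathbf X_K$ keeps full rank, and the algorithm ends by passing both tests.

### 5.4. The error of a set that passes both tests

For the final set, $\|\mathbf R_{kl}\|_{\infty\to1}\le C\xi$ for all $k\le l$. Evaluating at the indicator of $A$ gives

$$\mathbf 1_A^{\rm T}\mathbf W_{kl}\mathbf 1_A=\frac{kl}{h^2}\Big(a-\frac{a^2}h\Big)+O(\xi).$$

This quantity is $O(t\xi)$. By (11) and (6), the same formula holds for $\overline{\mathbf W}_{kl}$. Its diagonal entries contribute $akl/h^2+O(\xi)$ by (15), and its other entries are given by (9). Comparing the two expressions,

$$(1-\ell_k)^2(1-\ell_l)^2\tau_{kl}=\frac{\ell_k^2}k-\frac{kl}{h^3}+O(\xi/n^2).\tag{17}$$

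The unknown number $a$ of clean samples has cancelled.

By (14) and (6), both $\delta_k^2/k$ and $K|\delta_k|/n$ are $O(\xi)$. Multiplied by $h^2$, the right side of (17) is thus $k(1-l/h)+2\delta_k+O(\xi)$. The numbers $\ell_k$ and $k/h$ are $O(K/n)$, are bounded away from one, and differ by $O(tr\sqrt K/n)$. We deduce that, for $k\le l$,

$$(h-k)(h-l)\tau_{kl}=\frac{kh}{h-k}+2\delta_k+O(\xi),\qquad(h-k)\tau_k=k+\frac{\delta_k}{1-\ell_k}=k+\delta_k+O(\xi).\tag{18}$$

Put $\nu_k=w_k-w_{k+1}\ge0$. The products $\nu_i\nu_j$ with $\min(i,j)=k$ sum to $w_k^2-w_{k+1}^2$. Since $1\ge w_1\ge w_K\ge1-2K/h$, both $(\nu_k)$ and $(w_k^2-w_{k+1}^2)$ are within $O(K/n)$, in $\ell_1$ norm, of a unit mass at $K$. Summing (18) by parts therefore gives

$$\mathbb E\operatorname{tr}\hat{\mathbf H}^\circ=\sum_{k\le K}w_k+\delta_K+O(\xi),\qquad\mathbb E\|\hat{\mathbf H}^\circ\|_F^2=S+2\delta_K+O(\xi),$$

where

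$$S=\sum_{k\le K}\frac{w_k^2h^2}{(h-k)(h-k+1)}.$$

The terms in $\delta_K$ cancel in $\mathbb E\|\hat{\mathbf H}^\circ-\mathbf I\|_F^2$, which is $O(K^2/n)$ for both choices of weights. Applying (12) with $\alpha=1$ and with $\alpha=0$, we obtain

$$\|\hat{\mathbf H}-\mathbf I\|_F^2=N-2\sum_kw_k+S+O(\xi),\qquad\|\hat{\mathbf H}\|_F^2=S+O(K/t),\tag{19}$$

and hence $\operatorname{tr}\hat{\mathbf H}=\sum_kw_k+O(K/t)$.

For the weights in (3),

$$S=\sum_kw_k=\int_0^K(1-x/h)^2dx-\frac K{3h^2},$$

which proves (4). For unit weights and $K=N$, we have $S=Nh/(h-N)$, and the efficiency is $1-N/h+O(1/t)$. ∎

## 6. PROOF OF THEOREM 2

We have $1-\psi(N/g)\asymp N/n$. If $K<N$, then $N>g/2$, so that $1-\psi(N/g)\ge5/12$, and $(1-K/g)^2\le2\zeta^2$ for large $n$. It thus suffices to prove both bounds for fixed $\zeta$, up to an error $o(N/n)$ and an additional error $2\zeta^2$ when $K<N$. A diagonal argument then lets $\zeta\to0$.

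### 6.1. Upper bound

Theorem 1 gives $h\ge g-n/\sqrt t$. The integral in (4) increases with $h$, with derivative $O(K^2/n^2)$. It is therefore at least $\int_0^K(1-x/g)^2dx-o(N^2/n)$. The last integral equals $N\psi(N/g)$ if $K=N$, and falls short of it by at most $2\zeta^2N$ otherwise. This proves (i).

### 6.2. Lower bound

Minimaxity of triangular estimators is classically derived from invariance [19]. We give a direct argument, which covers the scale-free criterion $\eta$, holds in probability, and allows $N>g$.

Set $m$ fixed offsets to zero. An estimator that knows the means and $B$ then observes $\mathbf X=\mathbf Z\mathbf L^{\rm T}$, where $\mathbf Z$ is now a $g\times N$ standard Gaussian matrix. We put a prior on $\mathbf L$. Let $\boldsymbol\Xi$ be lower triangular, with unit diagonal and independent standard normal entries below it. Set

$$L_{pq}=b^{\,p-q}\,\Xi_{pq},$$

where $b\ge1$ will be large. It suffices to prove the bound with high probability under this prior.

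*A recursion.* Put $F_j=\sum_{p,q\ge j}M_{pq}^2$ and $Y_j=\sum_{p>j}M_{pj}^2/F_{j+1}$, with $Y_j=1$ if $F_{j+1}=0$. Then $F_j\ge(1+2Y_j)F_{j+1}+M_{jj}^2$. Iterating gives $\|\mathbf M\|_F^2\ge\sum_jM_{jj}^2\prod_{i<j}(1+2Y_i)$. By Cauchy–Schwarz,

$$\eta(\hat{\mathbf H})\le\frac1N\sum_{j=1}^N\prod_{i<j}(1+2Y_i)^{-1}.\tag{20}$$

*A posterior variance bound.* Fix $j<K$, and split the coordinates into the first $j$ and the others. With $\boldsymbol\Theta=\mathbf L_{22}^{-1}\mathbf L_{21}$,

$$\mathbf X_1\mathbf L_{11}^{-\rm T}=\mathbf Z_1,\qquad\mathbf X_2\mathbf L_{22}^{-\rm T}=\mathbf Z_1\boldsymbol\Theta^{\rm T}+\mathbf Z_2.$$

Let $\mathcal F_{j+1}$ be generated by $\mathbf X$, the randomness of the estimator, and $\mathbf L_{22}$. Let $\mathcal G_j$ be generated by $\mathcal F_{j+1}$ and $\mathbf L_{11}$.

Given $\mathbf L_{11}$ and $\mathbf L_{22}$, the prior of $\boldsymbol\Theta$ is Gaussian. Its precision is the quadratic form

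$$\sum_{p>j\ge q}\Big(\sum_{u>j}\Xi_{pu}\,b^{-(u-q)}\Theta_{uq}\Big)^2\le\kappa\|\boldsymbol\Theta\|_F^2,\qquad\kappa=\|\boldsymbol\Xi\|^2/b^2.$$

The likelihood adds $\|\mathbf Z_1\boldsymbol\Theta^{\rm T}\|_F^2$ to this form. Given $\mathcal G_j$, the last column $\boldsymbol\vartheta$ of $\boldsymbol\Theta$ is therefore Gaussian with covariance at least $\omega_j\mathbf I$, where

$$\omega_j=\big[(\mathbf Z_1^{\rm T}\mathbf Z_1+\kappa\mathbf I)^{-1}\big]_{jj}.$$

As $b\to\infty$, $1/\omega_j$ converges to a $\chi^2_{g-j+1}$ variable. Put $\sigma_j=(1-n^{-1/4})/(g-j+1)$. By the chi-square tail bound, we can choose $b=b(n)$ so that $\mathbb P(\omega_j<\sigma_j)\le n^{-2}$ for all $j<K$.

Because $L_{jj}=1$,

$$(M_{pj})_{p>j}=\mathbf L_{22}^{\rm T}(\hat H_{pj})_{p>j}+\mathbf M_{22}\boldsymbol\vartheta.$$

The first term and $\mathbf M_{22}=\mathbf L_{22}^{\rm T}\hat{\mathbf H}_{22}\mathbf L_{22}$ are $\mathcal F_{j+1}$-measurable. Given $\mathcal G_j$, and when $F_{j+1}>0$, the variable $Y_j$ is thus the squared norm of a Gaussian vector whose covariance $\boldsymbol\Lambda$ has trace at least $\omega_j$. Whatever its mean, for $\lambda>0$,

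$$\mathbb E[e^{-\lambda Y_j}\mid\mathcal G_j]\le\det(\mathbf I+2\lambda\boldsymbol\Lambda)^{-1/2}\le(1+2\lambda\omega_j)^{-1/2}.$$

*Summation.* Take $\lambda=nK^{-1/4}$ and $\tilde Y_j=(1-e^{-\lambda Y_j})/\lambda\le\min\{Y_j,1/\lambda\}$. We have $\lambda\to\infty$, and $\lambda\sigma_j\to0$ uniformly in $j<K$. Hence

$$\mathbb E[\tilde Y_j\mid\mathcal F_{j+1}]\ge(1-o(1))\,\sigma_j\,\mathbb P(\omega_j\ge\sigma_j\mid\mathcal F_{j+1}).$$

This also holds when $F_{j+1}=0$.

The variable $\tilde Y_j$ is $\mathcal F_j$-measurable, and $\mathcal F_j$ grows as $j$ decreases. By Doob's inequality, the sums of $\tilde Y_j-\mathbb E[\tilde Y_j\mid\mathcal F_{j+1}]$ over all intervals of indices below $K$ are uniformly $O_{\mathbb P}(\sqrt K/\lambda)=o_{\mathbb P}(K/n)$. Moreover, $\sum_{j<K}\sigma_j\mathbb P(\omega_j<\sigma_j\mid\mathcal F_{j+1})$ has mean $O(K/n^3)$. Using $\log(1+2Y_i)\ge2(1-1/\lambda)\tilde Y_i$, we conclude that, uniformly in $j\le K$,

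$$\sum_{i<j}\log(1+2Y_i)\ge-2\log(1-j/g)-o_{\mathbb P}(K/n).$$

Insert this in (20), bounding each term with $j>K$ by the term $j=K$. The result is

$$\eta(\hat{\mathbf H})\le\psi(N/g)+2\zeta^2\,1_{\{K<N\}}+o_{\mathbb P}(N/n),$$

which proves (ii). ∎

## 7. PROOFS OF COROLLARY 1 AND PROPOSITION 1

We again use whitened coordinates. With high probability, the matrix of all clean offsets has spectral norm $O(\sqrt n)$.

*Proof of Corollary 1.* Let $\bar{\mathbf e}_y$ be the mean offset of class $y$ in $T$. Let $\bar{\mathbf e}'_y$ be the mean over its $a_y\ge\pi n/2$ clean members, so that $\|\bar{\mathbf e}'_y\|=O(1)$. With $\mathbf d=\bar{\mathbf e}_y-\bar{\mathbf e}'_y$, the pooled scatter of $T$ dominates $a_y\mathbf d\mathbf d^{\rm T}$. Thus $\mathbf d^{\rm T}\mathbf Q_k\mathbf d\le1/a_y$ for all $k$. Since $\mathbf 0\preceq\hat{\mathbf H}^\star\preceq C\mathbf I$, we get $\bar{\mathbf e}_y^{\rm T}\hat{\mathbf H}^\star\bar{\mathbf e}_y=O(1)$.

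The algorithm is invariant under translations of the classes, so $\boldsymbol\theta$ is independent of $(\hat{\mathbf H}^\star,\bar{\mathbf e}_0,\bar{\mathbf e}_1)$. In (1), the terms linear in $\boldsymbol\theta$ therefore vanish in probability. By (19), both $\boldsymbol\theta^{\rm T}\hat{\mathbf H}^\star\boldsymbol\theta$ and $\|\hat{\mathbf H}^\star\boldsymbol\theta\|^2$ equal $\eta+o_{\mathbb P}(1)$, where $\eta=\eta(\hat{\mathbf H}^\star)$ is bounded away from zero. The argument of $\Phi$ is then

$$-\frac{\Delta^2\eta/2+O(1)}{\big(\Delta^2\eta+\|\hat{\mathbf H}^\star(\bar{\mathbf e}_0-\bar{\mathbf e}_1)\|^2+o_{\mathbb P}(1)\big)^{1/2}}=-\frac\Delta2\sqrt\eta+O(1/\Delta).$$

For the converse, write $\boldsymbol\theta=\mathbf u/\|\mathbf u\|$ with $\mathbf u$ standard Gaussian and independent of $\mathbf M$. Then $\mathbf u^{\rm T}\mathbf M\mathbf u=\operatorname{tr}\mathbf M+O_{\mathbb P}(\|\mathbf M\|_F)$. Given $\mathbf M\ne\mathbf 0$, the centered variable $U=\|\mathbf M\mathbf u\|^2-\|\mathbf M\|_F^2$ satisfies $\mathbb EU^4\le15(\mathbb EU^2)^2$. Hölder's inequality gives

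$$\mathbb P(U\ge0)\ge\frac{(\mathbb EU^2)^2}{4\,\mathbb EU^4}\ge\frac1{60}.$$

On this event, $\boldsymbol\theta^{\rm T}\mathbf M\boldsymbol\theta/\|\mathbf M\boldsymbol\theta\|\le\sqrt{\eta(\hat{\mathbf H})}+o_{\mathbb P}(1)$. Theorem 2(ii) completes the proof. ∎

*Proof of Proposition 1.* Let the $m$ outlying offsets be unit vectors in a subspace of dimension $k=\lceil(1-\beta)Nm/(n-2)\rceil$. Adjoining the two mean offsets gives a subspace of dimension $k'\in[k,k+2]$ that contains the centered outliers. Let the columns of $\mathbf U$ be a basis of it. Let $\mathbf M$ be the whitened $\hat{\mathbf C}^{-1}$, and put

$$\mathbf M_1=\mathbf M\mathbf U(\mathbf U^{\rm T}\mathbf M\mathbf U)^{-1}\mathbf U^{\rm T}\mathbf M,\qquad\rho_i=\frac{\tilde{\mathbf x}_i^{\rm T}\mathbf M_1\tilde{\mathbf x}_i}{\tilde{\mathbf x}_i^{\rm T}\mathbf M\tilde{\mathbf x}_i}.$$

Then $\mathbf 0\preceq\mathbf M_1\preceq\mathbf M$, the rank of $\mathbf M-\mathbf M_1$ is $N-k'$, and $\rho_i=1$ for every outlier.

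Multiply the whitened equation (5) by $\mathbf M_1$ and take traces. The regularizer contributes a nonnegative term, so

$$k'\ge\frac{(1-\beta)N}{n-2}\Big(m+\sum_{i\notin B}\rho_i\Big).$$

Hence $\sum_{i\notin B}\rho_i=O(1)$. The set $A=\{i\notin B:\rho_i\le n^{-1/2}\}$ thus has $g-O(\sqrt n)$ elements. Apply Lemma 2 with $\zeta$ small enough that $K=N$. Together with the bound on the clean offsets, it gives

$$(n/C)\,\mathbf I\preceq\sum_{i\in A}\tilde{\mathbf x}_i\tilde{\mathbf x}_i^{\rm T}\preceq\sum_{i=1}^n\mathbf e_i\mathbf e_i^{\rm T}\preceq Cn\,\mathbf I.$$

Summing $\tilde{\mathbf x}_i^{\rm T}\mathbf M_1\tilde{\mathbf x}_i\le n^{-1/2}\tilde{\mathbf x}_i^{\rm T}\mathbf M\tilde{\mathbf x}_i$ over $A$ shows that $\operatorname{tr}\mathbf M_1=o(\operatorname{tr}\mathbf M)$. Therefore

$$(1-o(1))\operatorname{tr}\mathbf M\le\operatorname{tr}(\mathbf M-\mathbf M_1)\le\sqrt{N-k}\,\|\mathbf M\|_F,$$

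and $\eta\le1-k/N+o(1)=1-(1-\beta)\varepsilon+o(1)$. ∎

## APPENDIX

**Lemma 3.** *[22, Proposition 10.4] Let $\mathbf Z$ be an $a\times K$ standard Gaussian matrix with $a-K\ge4$. For every $u\ge1$,*

$$\mathbb P\Big(\sigma_{\min}(\mathbf Z)\le\frac{a-K}{eu\sqrt a}\Big)\le u^{-(a-K)}.$$

**Lemma 4.** *[23] There is a deterministic polynomial-time algorithm which, given a real matrix $\mathbf R$, returns sign vectors $\mathbf u,\mathbf v$ with $\mathbf u^{\rm T}\mathbf R\mathbf v\ge0.03\,\|\mathbf R\|_{\infty\to1}$.*
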